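\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \ \ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Cat}{\mathrm{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sq}{sq}

\title{BSDEs with random default times\\ and the price of contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we compare two upper prices of a claim on $k\geq2$ default times whose intensities are only known to lie in a band. The first solves a BSDE with random default times. The second uses only markets without contagion. For claims monitored at $m$ equally spaced dates, the second price for a fixed band dominates the first for concentric bands up to a width of exact order $m^{-(k-1)/2}$. We then consider a market whose intensities are smooth positive functions of time and of the past default times. Its prices are dominated by the contagion-free prices of some band if and only if its contagion is reciprocal: any two names, on defaulting, multiply each other's intensity by the same factor. This is also the exact condition for its default law to be a frailty law with square integrable intensities, whereas $L^p$ intensities with $p<2$ always exist. As an application, we show that non-reciprocal log-linear contagion of size $\eps$ carries a premium which is positive but exponentially small in $1/\eps$. For two names we find the exact exponent, which involves Catalan's constant.\\
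\par \textit{Keywords:} Backward stochastic differential equation, Random default time, Model uncertainty, Contagion, Frailty
\end{abstract}

\section{Introduction}

Defaults come in clusters, and credit risk theory has two explanations for this. The first is frailty: the firms are exposed to a common environment, given which they default independently. The second is contagion: one default changes the intensities of the survivors. Both have been studied extensively (see e.g. \cite{AGS,DEHS,JY,K}).

Peng-Xu \cite{PX} studied BSDEs driven by a Brownian motion $B$ and the compensated martingales $M$ of $k$ default times,
\begin{equation}\label{bsde}
Y_t=\xi+\int_t^T g(s,Y_s,Z_s,\zeta_s)ds-\int_t^T Z_sdB_s-\int_t^T\zeta_sdM_s .
\end{equation}
They proved existence, uniqueness and comparison theorems, and the theory was developed further in \cite{DQS,GW}. Their motivation is model uncertainty. For a suitable $g$, the value $Y_0$ is the largest fair price of $\xi$ over a family of fictitious markets.

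The standing assumption (A) of \cite{PX} asks that the intensities be adapted to the Brownian filtration. It allows frailty and excludes contagion. But the fictitious markets need not satisfy it, since a change of measure can create contagion, as in the example of Kusuoka \cite{K}. Then how much of the upper price comes from markets which the model itself excludes? And can an investor who believes in (A) make up for them by allowing a wider range of intensities?

We treat these questions when the reference intensities are constant, the uncertainty concerns the intensities alone, and the claims depend only on the default times. Theorem \ref{thm:dates} shows that no widening makes up for the BSDE price, and gives the order of the number of monitoring dates at which the gap opens. The markets used there are very irregular, so we next turn to smooth contagion, which includes Markov and self-exciting models. Theorem \ref{thm:main} says that a smooth market can be made up for exactly when its contagion is reciprocal, and Theorem \ref{thm:Lp} shows that square integrability of the frailty is the borderline for this obstruction. Finally, Theorem \ref{thm:rate} measures what is missed when reciprocity fails. Suppose for instance that $k=2$, that the default of name 1 multiplies the intensity of name 2 by $e^\eps$, and that there is no converse effect. If the investor allows relative errors $\delta_1,\delta_2\in(0,1)$ in the intensities, then the largest underpricing of a claim with values in $[0,1]$ is
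$$\exp\Big[-\Big(\frac{8\Cat}{\pi}+o(1)\Big)\frac{\delta_1\delta_2}{\eps}\Big]\quad(\eps\downarrow0),\qquad \Cat=\sum_{n\geq0}\frac{(-1)^n}{(2n+1)^2}.$$

It has been known since Feller \cite{F} that contagion and heterogeneity may produce the same law. Abbring-van den Berg \cite{AB} separate the two in mixed proportional hazard models with time-constant heterogeneity. The idea that a causal effect shows itself in events which follow each other closely comes from their work. More recently, \cite{HC} decides when a Hawkes process is a Cox process, and Mori \cite{Mo} studies identification from aggregated default counts. In our problem each name defaults once and has its own frailty, which is an arbitrary process. To our knowledge the reciprocity criterion, the threshold $p=2$ and the exponential rate are new.

The rate is connected with the logarithmic growth of the triangular projection, found by Kwapie\'n-Pe\l czy\'nski \cite{KP}. Srinivasan-Yehudayoff \cite{SY} obtained the sharp asymptotic discrepancy of the triangular sign matrix against complex vectors, which determines the real one up to a constant factor. Like them we test with a Hilbert kernel. Intensities are real, however, so we need the sharp real constant, and square waves take the place of exponentials.

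The rest of the paper runs as follows. Section \ref{sec:pre} fixes the notations. Section \ref{sec:comp} starts from an example with two names and then proves the comparison results. In Section \ref{sec:app} we apply the method to weak contagion. Two classical tools are collected in the Appendix.

\section{Notations and assumptions}\label{sec:pre}

Fix $T>0$ and $k\geq2$. Let $B$ be a Brownian motion under $P$, with filtration $\mathbb F$. Let $\tau_1,\dots,\tau_k$ be exponential times with constant rates $\gamma_i>0$, independent of each other and of $B$. Put $H^i_t=1_{\{\tau_i\leq t\}}$ and $M^i_t=H^i_t-\gamma_i(t\wedge\tau_i)$, and let $\mathbb G$ be the filtration generated by $B$ and $H$.

Let $I=[0,T]\cup\{\infty\}$. We set $\bar\tau_i=\tau_i$ if $\tau_i\leq T$ and $\bar\tau_i=\infty$ otherwise, and write $\mu=\mu_1\otimes\cdots\otimes\mu_k$ for the $P$-law of $\bar\tau$. A \emph{claim} is a bounded Borel function of $\bar\tau$.

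A \emph{band} is a set $\Theta=\prod_i[\alpha_i,\beta_i]$ with $0<\alpha_i\leq\beta_i<\infty$. For $\delta\in(0,1)^k$ we put
$$\Theta_\delta=\prod_i[\gamma_i(1-\delta_i),\gamma_i(1+\delta_i)],$$
and a scalar subscript means that all $\delta_i$ are equal. A \emph{market} is a $\mathbb G$-predictable process $\lambda$ with values in some band. The measure $Q^\lambda$ under which $\tau_i$ has intensity $\lambda^i$ is given by
\begin{equation}\label{density}
\frac{dQ^\lambda}{dP}=\prod_{i=1}^k\Big(\frac{\lambda^i_{\tau_i}}{\gamma_i}\Big)^{H^i_T}\exp\Big[-\int_0^{T\wedge\tau_i}(\lambda^i_s-\gamma_i)ds\Big].
\end{equation}

We use three prices of a claim $\xi$:

$\bullet$ The fair price $Y^\lambda_0(\xi):=E_{Q^\lambda}[\xi]$. It is given by (\ref{bsde}) with the linear generator $\sum_i1_{\{\tau_i>t\}}(\lambda^i_t-\gamma_i)\zeta^i$.

$\bullet$ The upper price $\hat Y^\Theta_0(\xi):=\sup Y_0^\lambda(\xi)$, over all markets with values in $\Theta$. By the comparison theorem of \cite{PX} it is given by (\ref{bsde}) with the generator $\sum_i1_{\{\tau_i>t\}}\max_{a\in[\alpha_i,\beta_i]}(a-\gamma_i)\zeta^i$.

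$\bullet$ The \emph{contagion-free price} $V^\Theta_0(\xi)$. This is the same supremum over $\mathbb F$-predictable markets only, so that (A) holds under $Q^\lambda$.

For an integrable function $\theta\geq0$ on $[0,T]$, let $\nu_\theta$ be the law on $I$ with density $\theta_t\exp(-\int_0^t\theta_sds)$ on $[0,T]$. A \emph{frailty law} is a law
$$\nu=\EE[\nu_{\theta^1}\otimes\cdots\otimes\nu_{\theta^k}],$$
where the intensities $\theta^i$ are measurable processes on an auxiliary probability space, with expectation $\EE$. Let $\mathcal D(\Theta)$ be the set of frailty laws with intensities in $\Theta$. Conditioning (\ref{density}) on $\mathcal F_T$, we see that an $\mathbb F$-predictable market in $\Theta$ gives $\bar\tau$ a law in $\mathcal D(\Theta)$. Since deterministic intensities are markets,
\begin{equation}\label{V}
V_0^\Theta(\xi)=\sup_{\nu\in\mathcal D(\Theta)}\nu(\xi),
\end{equation}
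and the supremum may be restricted to deterministic intensities.

A market is called \emph{smooth} if it satisfies the following:

\medskip\noindent $(\mathbf S)$ \textit{For $x\subset\{1,\dots,k\}$ and $i\notin x$ there is a strictly positive $C^\infty$ function $\lambda^x_i$ on $\mathbb R\times\mathbb R^x$ such that $\lambda^i_t=\lambda_i^x(t;(\tau_l)_{l\in x})$ whenever $\{l:\tau_l<t\}=x$.}

\medskip A smooth market is called \emph{reciprocal} if in addition:

\medskip\noindent $(\mathbf R)$ \textit{For all $x$, all distinct $i,j\notin x$, all $t\in[0,T]$ and all $t_x\in[0,t]^x$,}
$$\frac{\lambda_j^{x\cup\{i\}}(t;t_x,t)}{\lambda_j^x(t;t_x)}=\frac{\lambda_i^{x\cup\{j\}}(t;t_x,t)}{\lambda_i^x(t;t_x)} .$$
In each numerator the last argument is the default time of the added name.

Constants $c,C>0$ may change from line to line. They depend on $k,\gamma,T$ and the fixed data of the statement, but never on $m$, $\eps$ or $L$.

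\section{Comparison with the contagion-free price}\label{sec:comp}

\subsection{An example}

Take $k=2$, and let the intensity of name $i$ change from $\gamma_i$ to $\gamma_i'>0$ when the other name defaults. This is the model of Freund \cite{Fr}, used for credit risk in \cite{JY,K}. The density of $(\tau_1,\tau_2)$ at $(s,t)$ is
$$\gamma_1\gamma_2'e^{-(\gamma_1+\gamma_2)s-\gamma_2'(t-s)}\ \ (s<t),\qquad \gamma_2\gamma_1'e^{-(\gamma_1+\gamma_2)t-\gamma_1'(s-t)}\ \ (t<s).$$
Condition $(\mathbf R)$ reads $\gamma_1'/\gamma_1=\gamma_2'/\gamma_2$, and it says that this density has no jump across the diagonal. The density of a frailty law, on the other hand, is an average of products $p_1(s)p_2(t)$. So we have to understand which functions are averages of products, and how large the factors must be in order to produce a jump.

\subsection{Claims with finitely many monitoring dates}

Let $\mathcal A$ be the set of functions on $I^k$ of the form
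$$h(t)=a\,\EE\prod_{i=1}^ku_i(t_i),\quad \mu\text{-a.e.},$$
where $a\geq0$ and the $u_i$ are jointly measurable real random functions with $|u_i|\leq1$. Let $\|h\|$ be the infimum of such $a$. By mixing representations, the triangle inequality holds for finite or countable sums, and for integrals of jointly measurable representations. By multiplying independent representations, $\|hh'\|\leq\|h\|\|h'\|$. Thus $\mathcal A$ is a unital Banach algebra and $\|h\|_\infty\leq\|h\|$. It is an integral version of the tensor algebra of Varopoulos \cite{V}.

\begin{lemma}\label{lem:pos}
(i) If $0<\eta<1$ and $\|h\|<\eta^k$, then $1+h=\EE\prod_iF_i(t_i)$ with $|F_i-1|\leq\eta$.

(ii) If $h\in\mathcal A$, then $e^h=\EE\prod_iF_i(t_i)$, where the $F_i$ lie between two positive constants.

(iii) If $f=\EE\prod_iF_i(t_i)$, where the $F_i$ lie between two positive constants, then $f\mu/\mu(f)$ is a frailty law with intensities
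\begin{equation}\label{hazard}
\theta^i_t=\gamma_iF_i(t)/\bar F_i(t),
\end{equation}
where $\bar F_i(t)$ is the $\mu_i$-average of $F_i$ over $(t,T]\cup\{\infty\}$.

(iv) For each $\delta\in(0,1)^k$ there is $c>0$ such that every probability density $f$ with $\|f-1\|\leq c$ satisfies $f\mu\in\mathcal D(\Theta_\delta)$.
\end{lemma}

\begin{proof}
(i) Write $h=\eta^k\EE\prod_iu_i$. Let $(\sigma_i)$ be independent of $(u_i)$ and uniform among the sign vectors with $\prod_i\sigma_i=1$. Every nonempty proper subproduct of the $\sigma_i$ has mean zero, so we can take $F_i=1+\eta\sigma_iu_i$.

(ii) For large $n$ we have $\|e^{h/n}-1\|<2^{-k}$. Apply (i) and multiply $n$ independent copies.

(iii) The hazard rate of $F_i\mu_i/\mu_i(F_i)$ is (\ref{hazard}). It remains to weight the auxiliary probability by $\prod_i\mu_i(F_i)/\mu(f)$.

(iv) Use (i) and (iii) with $(1+\eta)/(1-\eta)=1+\min_i\delta_i$.
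\end{proof}

Part (i) is an analogue of the separability of very noisy quantum states \cite{Br}. We can now compare the two upper prices. Let $\mathcal X_m$ be the set of claims which are functions of $(H_{T/m},H_{2T/m},\dots,H_T)$.

\begin{theorem}\label{thm:dates}
(i) For each $\delta\in(0,1)^k$ there is $c\in(0,1)$ such that, for all $m\geq1$ and $0<\eps\leq c\,m^{-(k-1)/2}$,
$$\hat Y_0^{\Theta_\eps}(\xi)\leq V_0^{\Theta_\delta}(\xi),\qquad\forall\,\xi\in\mathcal X_m .$$

(ii) There are $c_0>0$ and claims $\xi_m\in\mathcal X_m$ with $|\xi_m|\leq1$ such that, for every band $\Theta$, all $m\geq1$ and all $\eps\in(0,1)$,
$$\hat Y_0^{\Theta_\eps}(\xi_m)-V_0^{\Theta}(\xi_m)\geq c_0\eps-C_\Theta\, m^{-(k-1)/2}.$$
Here $c_0$ does not depend on $\Theta$.
\end{theorem}

\begin{proof}
The dates divide $I$, up to a null set, into the $m$ cells $((j-1)T/m,jT/m]$ and the cell $\{\infty\}$.

(i) Let $\lambda$ take values in $\Theta_\eps$, and let $f$ be the conditional expectation of (\ref{density}) given the cells of $\bar\tau_1,\dots,\bar\tau_k$. Then $|f-1|\leq C\eps$. By Theorem \ref{thm:LK} (i), $\|f-1\|\leq C\eps m^{(k-1)/2}$. If $c$ is small, Lemma \ref{lem:pos} (iv) gives $f\mu\in\mathcal D(\Theta_\delta)$. Hence $Y_0^\lambda(\xi)=\mu(f\xi)\leq V_0^{\Theta_\delta}(\xi)$ for $\xi\in\mathcal X_m$, and we take the supremum over $\lambda$.

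(ii) Let $b=\min(1/k,1/(8\gamma_kT))$ and $n=\lfloor bm\rfloor$. The finitely many $m$ with $n=0$ are covered by taking $\xi_m=0$ and enlarging $C_\Theta$. Otherwise let $J_1,\dots,J_k$ be successive blocks of $n$ cells in $[0,T]$. The event $A=\{\tau_i\in J_i\text{ for all }i\}$ has probability bounded below independently of $m$. Let $j_i(t)\in\{1,\dots,n\}$ number the cell of $t\in J_i$. With the signs of Theorem \ref{thm:LK} (ii), set
$$\xi_m=1_A\,\sigma(j_1(\tau_1),\dots,j_k(\tau_k)).$$
Under deterministic intensities in $\Theta$, name $i$ defaults in a given cell with probability at most $\beta_iT/m$. Thus
$$V_0^\Theta(\xi_m)+|E_P\xi_m|\leq C_\Theta\, m^{-k}n^{(k+1)/2}\leq C_\Theta\, m^{-(k-1)/2}.$$
Now let $\lambda=\gamma$, except that
$$\lambda^k_t=\gamma_k\big[1+\eps\sigma(j_1(\tau_1),\dots,j_{k-1}(\tau_{k-1}),j_k(t))\big]$$
when $t\in J_k$ and $\tau_i\in J_i$ for all $i<k$. This is a market in $\Theta_\eps$. On $A$ its density is $(1+\eps\xi_m)e^{-y}$ with $|y|\leq\eps/8$, and
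$$\xi_m(1+\eps\xi_m)e^{-y}\geq\xi_m+\eps-2(e^{\eps/8}-1)\geq\xi_m+\eps/2 .$$
Therefore $Y_0^\lambda(\xi_m)\geq E_P\xi_m+\eps P(A)/2$, which proves (ii).
\end{proof}

\begin{remark}
Let $m\to\infty$ in (ii). We see that $\sup_{|\xi|\leq1}[\hat Y_0^{\Theta_\eps}(\xi)-V_0^\Theta(\xi)]\geq c_0\eps$, however wide $\Theta$ is.
\end{remark}

\subsection{Comparison theorem for smooth markets}

The space $I^k$ is the disjoint union, over $S\subset\{1,\dots,k\}$, of the \emph{strata} $\{t:t_i\leq T\Leftrightarrow i\in S\}$, which we identify with $[0,T]^S$. Each ordering $i_1,\dots,i_n$ of $S$ defines a \emph{chamber} $\{0\leq t_{i_1}\leq\dots\leq t_{i_n}\leq T\}$. A function is \emph{piecewise smooth} if in the interior of each chamber it agrees with a $C^\infty$ function on $\mathbb R^S$.

\begin{lemma}\label{lem:smooth}
A piecewise smooth function $h$ which is continuous on each stratum belongs to $\mathcal A$.
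\end{lemma}

\begin{proof}
The indicator of a stratum is a product, so we may work on one stratum $[0,T]^S$ with $S\neq\emptyset$. For $x\subsetneq S$, let
$$g_x(t)=\Big(\min_{i\in S\setminus x}t_i-\max_{i\in x}t_i\Big)^+,\qquad\max\emptyset:=0 .$$
This is the length of time during which the set of defaulted names is $x$. For $z\geq0$,
$$(g_x(t)-z)^+=\int_0^T\prod_{i\in x}1_{\{t_i\leq s\}}\prod_{i\in S\setminus x}1_{\{t_i>s+z\}}\,ds,$$
and for $z<0$ we have $(g_x-z)^+=g_x+|z|$. Hence $\|(g_x-z)^+\|\leq T+|z|$. Every $\psi\in C_c^\infty(\mathbb R^n)$ satisfies
$$\psi(y)=\int(\partial_1^2\cdots\partial_n^2\psi)(z)\prod_{l=1}^n(y_l-z_l)^+dz .$$
As the $g_x$ are bounded, it follows that every smooth function of them is in $\mathcal A$.

Call a family of proper subsets of $S$ a chain if it is totally ordered by inclusion; the empty family is allowed. For a chain $\mathcal C$ put
$$t^{\mathcal C}=\sum_{x\in\mathcal C}g_x(t)1_{S\setminus x}\in[0,T]^S .$$
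Choose an ordering of $S$ in which each $x\in\mathcal C$ is an initial segment. Then $t^{\mathcal C}$ lies in the corresponding chamber for every $t$. By continuity $h$ agrees with one smooth function on that whole closed chamber. So $h(t^{\mathcal C})$ is a smooth function of the $g_x(t)$ and belongs to $\mathcal A$.

It remains to check that
$$h(t)=\sum_{\mathcal C'}\sum_{\mathcal C\subset\mathcal C'}(-1)^{|\mathcal C'\setminus\mathcal C|}h(t^{\mathcal C}),$$
where $\mathcal C'$ runs over all chains. The family $\mathcal C_t=\{x:g_x(t)>0\}$ is a chain, and $t^{\mathcal C_t}=t$. If $\mathcal C'$ contains some $x\notin\mathcal C_t$, the terms of the inner sum with and without $x$ cancel. The remaining sum, over $\mathcal C'\subset\mathcal C_t$, equals $h(t^{\mathcal C_t})$ by inclusion-exclusion.
\end{proof}

The last step is modelled on the description of continuous piecewise polynomials by Courant functions \cite{Bi}. Next we construct claims which detect a jump. For an interval $J\subset[0,T]$ of length $\ell$ and $L\geq1$, put $r=1-e^{-L}$ and
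$$K_L(s,t)=\frac{1_{J\times J}(s,t)}{\ell^2}\,q_r\Big(\frac{2\pi(t-s)}{\ell}\Big),$$
where $q_r$ is the conjugate Poisson kernel
$$q_r(y)=2\sum_{n\geq1}r^n\sin ny=\frac{2r\sin y}{1-2r\cos y+r^2}.$$

\begin{lemma}\label{lem:kernel}
The integral of $K_L$ in either variable is zero, and
$$|K_L|\leq2\ell^{-2}e^L,\qquad\iint|K_L|\leq2L,\qquad\iint K_L(s,t)\sgn(t-s)\,ds\,dt=\frac{2L}{\pi}.$$
For real functions $u,v$ on $J$,
\begin{equation}\label{bilinear}
\Big|\iint K_L(s,t)u(s)v(t)\,ds\,dt\Big|\leq\min\Big\{\frac1\ell\|u\|_{L^2(J)}\|v\|_{L^2(J)},\ \frac{8\Cat}{\pi^2}\|u\|_\infty\|v\|_\infty\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
The function $q_r$ is periodic with mean zero, and $|q_r|\leq2/(1-r)$. The mean of $|q_r|$ is $\frac2\pi\ln\frac{1+r}{1-r}\leq2L$. The integral against the sign equals
$$\frac{2}{(2\pi)^2}\int_0^{2\pi}(2\pi-y)q_r(y)dy=\frac2\pi\sum_{n\geq1}\frac{r^n}n=\frac{2L}\pi .$$
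After rescaling $J$ to $[0,2\pi]$, (\ref{bilinear}) follows from Theorem \ref{thm:conj}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\lambda$ be a smooth market, and let $Q$ be the law of $\bar\tau$ under $Q^\lambda$. The following are equivalent:

(i) $\lambda$ is reciprocal;

(ii) $Q\in\mathcal D(\Theta)$ for some band $\Theta$;

(iii) there is a band $\Theta$ such that $Y_0^\lambda(\xi)\leq V_0^\Theta(\xi)$ for every claim $\xi$;

(iv) $Q$ is a frailty law whose intensities satisfy $\EE\int_0^T(\theta^i_t)^2dt<\infty$ for all $i$.
\end{theorem}

\begin{proof}
Let $f=dQ/d\mu$. By (\ref{density}) and $(\mathbf S)$, $\ln f$ is piecewise smooth. Consider two chambers which differ by the exchange of consecutive names $i,j$, and let $x$ be the set of names preceding them. On the common face $t_i=t_j=t$, the integrals in the two formulas for $f$ coincide, and so do the factors belonging to the other names. The ratio of the two formulas is therefore
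\begin{equation}\label{ratio}
\frac{\lambda_i^x(t;t_x)\,\lambda_j^{x\cup\{i\}}(t;t_x,t)}{\lambda_j^x(t;t_x)\,\lambda_i^{x\cup\{j\}}(t;t_x,t)} .
\end{equation}

Assume (i), so that this ratio is 1. Any two orderings compatible with a given point are linked by exchanges of consecutive names with equal times. Hence $\ln f$ has a version continuous on each stratum. Lemma \ref{lem:smooth} gives $\ln f\in\mathcal A$, and Lemma \ref{lem:pos} (ii), (iii) give (ii). Clearly (ii) implies (iv), and it implies (iii) by (\ref{V}).

Now suppose that (i) fails. We show that (iii) and (iv) both fail. By continuity, (\ref{ratio}) differs from 1 at a point where $0<t<T$ and the $t_l$, $l\in x$, are distinct points of $(0,t)$. Let $p$ be the Lebesgue density of $Q$ on the stratum $S=x\cup\{i,j\}$. At $(t_x,t,t)$ it has a limit $p^+$ from the side $t_i<t_j$ and a limit $p^-$ from the other side. Exchanging $i$ and $j$ if necessary, $\Delta:=p^+-p^->0$. Choose a box $U$ around $t_x$ and an interval $J$ around $t$ so small that
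$$\Big|p-\frac{p^++p^-}2-\frac\Delta2\sgn(t_j-t_i)\Big|\leq\frac{\Delta}{4\pi}\quad\text{a.e. on }U\times J\times J .$$
Consider the claims
$$\xi_L=K_L(\bar\tau_i,\bar\tau_j)\,1_{\{\bar\tau_x\in U\}}\prod_{l\notin S}1_{\{\bar\tau_l=\infty\}} .$$
Let $|U|$ be the volume of $U$, with $|U|=1$ if $x=\emptyset$. By Lemma \ref{lem:kernel},
$$Q(\xi_L)\geq|U|\Big(\frac{\Delta L}\pi-\frac{\Delta L}{2\pi}\Big)\longrightarrow\infty\quad\text{as }L\to\infty .$$
On the other hand, the density of $\nu_\theta$ is at most $\theta$. So (\ref{bilinear}) gives, for every frailty law $\nu$ and every $L$,
$$|\nu(\xi_L)|\leq\ell^{-1}\EE\big[\|\theta^i\|_{L^2(J)}\|\theta^j\|_{L^2(J)}\big].$$
This excludes (iv). It also gives $V_0^\Theta(\xi_L)\leq\beta_i\beta_j$, which excludes (iii).
\end{proof}

\begin{remark}
Only the immediate effect of a default matters. If
$$\lambda^j_t=\gamma_j\exp\Big[\sum_{i\neq j}\varphi_{ij}(t-\tau_i)1_{\{\tau_i<t\}}\Big]$$
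with smooth kernels, then $(\mathbf R)$ says that $\varphi_{ij}(0)=\varphi_{ji}(0)$. The size, sign and later shape of the kernels are free. In particular, one-way contagion which sets in gradually is reproduced exactly by a bounded frailty. So is every smooth market which is symmetric in the names.
\end{remark}

The exponent 2 in (iv) cannot be lowered.

\begin{theorem}\label{thm:Lp}
For every smooth market, reciprocal or not, $Q$ is a frailty law whose intensities satisfy $\EE\int_0^T(\theta^i_t)^pdt<\infty$ for all $i$ and all $1\leq p<2$.
\end{theorem}

\begin{proof}
Let $f=dQ/d\mu$, and let $A_i$ be the operator which integrates out $t_i$ against $\mu_i$. The $A_i$ are commuting projections. They preserve piecewise smoothness, as one sees by splitting the integral at the other coordinates. Since $f$ lies between positive constants, for small $\eta>0$ the function
$$f'=(1-\eta)^{-k}\prod_i(1-\eta A_i)f$$
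is a piecewise smooth probability density, bounded away from zero. Moreover
\begin{equation}\label{noise}
f=\prod_i(1-\eta+\eta A_i)f' .
\end{equation}

Fix a chamber in a stratum $S$ with $|S|=n$. In its interior $f'=e^h$, where $h$ is smooth on the whole stratum and zero on the other strata. By Lemmas \ref{lem:smooth} and \ref{lem:pos} (ii), $e^h=\EE\prod_iF_i$ with the $F_i$ between positive constants.

Up to a null set, the chamber is the disjoint union of the maximal dyadic subcubes of $[0,T]^S$ which it contains. For $n\leq1$ there is one such cube. For $n\geq2$ at most $C2^{m(n-1)}$ of them have side $2^{-m}T$, because the parent of each meets a hyperplane $t_i=t_j$. Write such a cube as $\prod_iJ_i$, with $J_i=\{\infty\}$ for $i\notin S$. Its contribution to $f'$ is $\EE\prod_i(F_i1_{J_i})$. This has mass at most $C2^{-mn}$, and the normalized factors $F_i'=F_i1_{J_i}/\mu_i(F_i1_{J_i})$ are at most $C2^m1_{J_i}$.

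Collecting all cubes and chambers, and weighting as in Lemma \ref{lem:pos} (iii), we get $f'=\EE\prod_iF'_i$ with $\mu_i(F_i')=1$ and
$$\EE\int_0^TF_i'(t)^pdt\leq C\sum_{m\geq0}2^{-m}2^{m(p-1)}<\infty,\qquad1\leq p<2 .$$
By (\ref{noise}), $f=\EE\prod_i((1-\eta)F_i'+\eta)$. These factors are probability densities bounded below by $\eta$. Their hazard rates (\ref{hazard}) are thus at most $\gamma_i(1+F'_i/\eta)$.
\end{proof}

\begin{remark}
The frailty in these representations is an auxiliary random element. To realize the law exactly in a model satisfying (A), one adds this element to $\mathcal F_0$. By (\ref{V}) this does not change $V_0^\Theta$, so all our statements on prices hold with the Brownian filtration itself.
\end{remark}

\section{Application to the premium of weak contagion}\label{sec:app}

Fix $\delta\in(0,1)^k$ and real numbers $c_{ij}$, $i\neq j$. For $\eps>0$ let $Q_\eps$ be the law of $\bar\tau$ in the market
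$$\lambda^j_t=\gamma_j\exp\Big[\eps\sum_{i\neq j}c_{ij}1_{\{\tau_i<t\}}\Big].$$
For small $\eps$ this is one of the markets entering $\hat Y_0^{\Theta_\delta}$. We define its \emph{contagion premium} and its distance from frailty by
$$\Pi_\eps=\sup_{0\leq\xi\leq1}\big[Q_\eps(\xi)-V_0^{\Theta_\delta}(\xi)\big],\qquad D_\eps=\inf_{\nu\in\mathcal D(\Theta_\delta)}\sup_A|Q_\eps(A)-\nu(A)| .$$
By (\ref{V}), $0\leq\Pi_\eps\leq D_\eps$.

Put $a_{ij}=c_{ij}-c_{ji}$, and let $\mathcal P=\{(i,j):i<j,\ a_{ij}\neq0\}$ be the set of non-reciprocal pairs. Let $d_i$ be the number of these pairs containing $i$. Set $\tilde\delta_i=\delta_i$ if $d_i\leq1$, and $\tilde\delta_i=\delta_i/(4d_i)$ otherwise. If $\mathcal P\neq\emptyset$, define
$$\underline\rho=\frac{8\Cat}\pi\min_{(i,j)\in\mathcal P}\frac{\tilde\delta_i\tilde\delta_j}{|a_{ij}|},\qquad\overline\rho=\frac{8\Cat}\pi\min_{(i,j)\in\mathcal P}\frac{\delta_i\delta_j}{|a_{ij}|}.$$

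The frailty which imitates contagion will consist of two square waves, one a quarter of a period behind the other. Let $\sq(y)=\sgn(\sin y)$, and let $U$ be uniform on $[0,2\pi]$. The Fourier series of $\sq$ gives
\begin{equation}\label{wave}
\EE\big[\sq(y+U)\sq(y'+U-\tfrac\pi2)\big]=\Lambda(y'-y),
\end{equation}
where
$$\Lambda(y)=\frac8{\pi^2}\sum_{n\geq0}\frac{(-1)^n\sin(2n+1)y}{(2n+1)^2}.$$
This is the triangle wave, equal to $2y/\pi$ for $|y|\leq\pi/2$. Put $\kappa=4\Cat/\pi$ and
$$S_N(s,t)=\frac1\kappa\int_0^N\Lambda(y(t-s))\frac{dy}y,\qquad S_\infty(s,t)=\sgn(t-s).$$
Both are set equal to zero if $s$ or $t$ is $\infty$.

\begin{lemma}\label{lem:wave}
For $N\geq2$, as functions of two coordinates $(t_i,t_j)$,
$$\|S_N\|\leq C\ln N,\qquad|S_N|\leq C,\qquad\mu(|S_N-S_\infty|)\leq C\,\frac{\ln N}N .$$
\end{lemma}

\begin{proof}
By (\ref{wave}), $\Lambda(y(t_j-t_i))1_{\{t_i,t_j\leq T\}}$ has norm at most 1. For $y\leq\pi/(2T)$ it is linear on $[0,T]^2$ and has norm at most $4Ty/\pi$. Integrating gives the first bound. Next, with $\mathrm{Si}(z)=\int_0^zy^{-1}\sin y\,dy$,
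$$S_N(s,t)=\frac{2}{\pi\Cat}\sum_{n\geq0}\frac{(-1)^n}{(2n+1)^2}\,\mathrm{Si}\big((2n+1)N(t-s)\big).$$
Since $|\mathrm{Si}(z)-\frac\pi2\sgn z|\leq C\min(1,1/|z|)$, we obtain
$$|S_N-S_\infty|\leq C\min\Big(1,\frac1{N|t-s|}\Big).$$
The other two bounds follow.
\end{proof}

\begin{theorem}\label{thm:rate}
If $\mathcal P=\emptyset$, then $\Pi_\eps=D_\eps=0$ for all small $\eps$. Otherwise
$$\underline\rho\leq\liminf_{\eps\downarrow0}\eps\ln\frac1{D_\eps}\leq\limsup_{\eps\downarrow0}\eps\ln\frac1{\Pi_\eps}\leq\overline\rho .$$
If moreover no name belongs to two non-reciprocal pairs, in particular if $k=2$, then
$$\lim_{\eps\downarrow0}\eps\ln\frac1{\Pi_\eps}=\lim_{\eps\downarrow0}\eps\ln\frac1{D_\eps}=\frac{8\Cat}\pi\min_{(i,j)\in\mathcal P}\frac{\delta_i\delta_j}{|c_{ij}-c_{ji}|}.$$
\end{theorem}

\begin{proof}
\emph{Step 1: the density.} By (\ref{density}), $f_\eps=dQ_\eps/d\mu$ satisfies
$$\ln f_\eps=\eps\sum_{i\neq j}c_{ij}1_{\{t_i<t_j\leq T\}}-\sum_j\gamma_j\int_0^T1_{\{t_j\geq s\}}\Big(e^{\eps\sum_{i\neq j}c_{ij}1_{\{t_i<s\}}}-1\Big)ds .$$
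Each integrand is a function of the $k$ indicators $1_{\{t_i<s\}}$ with values $O(\eps)$. So the second sum has norm $O(\eps)$. With $\chi=1_{\{t_i,t_j\leq T\}}$, the pair $i<j$ contributes
$$\tfrac\eps2(c_{ij}+c_{ji})\chi+\tfrac\eps2a_{ij}S_\infty(t_i,t_j)$$
to the first sum. Also $e^{zS_\infty}=e^{\chi\ln\cosh z}(1+S_\infty\tanh z)$ a.e. Thus, with $b_{ij}=\tanh(\eps a_{ij}/2)$,
\begin{equation}\label{factor}
f_\eps=e^{h_\eps}\prod_{(i,j)\in\mathcal P}\big(1+b_{ij}S_\infty(t_i,t_j)\big),\qquad\|h_\eps\|=O(\eps).
\end{equation}
If $\mathcal P=\emptyset$, Lemma \ref{lem:pos} (iv) finishes the proof. From now on $\mathcal P\neq\emptyset$.

\emph{Step 2: the frailty.} Fix $\eta_i\in(0,\tilde\delta_i)$. Put $N_0=1/\eps$ and, for $(i,j)\in\mathcal P$,
$$N_{ij}=N_0\exp(\kappa\eta_i\eta_j/|b_{ij}|).$$
Independently for each pair, draw a phase $U$ as above and an independent frequency $N$, with $\ln N$ uniform on $[\ln N_0,\ln N_{ij}]$. Set
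$$u(t)=\sq(Nt+U),\qquad v(t)=\sgn(b_{ij})\sq(Nt+U-\tfrac\pi2),$$
and $u(\infty)=v(\infty)=0$. Both have mean zero at each $t$, so (\ref{wave}) gives
$$W_{ij}:=\EE\big[(1+\eta_iu(t_i))(1+\eta_jv(t_j))\big]=1+b_{ij}(S_{N_{ij}}-S_{N_0})(t_i,t_j).$$
Since $\|W_{ij}-1\|\leq\eta_i\eta_j<1$, the inverse of $W_{ij}$ exists in $\mathcal A$, with norm bounded uniformly in $\eps$. We have
$$1+b_{ij}S_{N_{ij}}=W_{ij}\big(1+b_{ij}S_{N_0}W_{ij}^{-1}\big),$$
and $\|b_{ij}S_{N_0}\|=O(\eps\ln(1/\eps))$ by Lemma \ref{lem:wave}.

Let $\tilde f_\eps$ be obtained from (\ref{factor}) by replacing each $S_\infty$ by $S_{N_{ij}}$. Then $\tilde f_\eps=(1+h'_\eps)\prod_{\mathcal P}W_{ij}$ with $\|h'_\eps\|\to0$. By Lemma \ref{lem:pos} (i), $\tilde f_\eps=\EE\prod_iF_i$, where $F_i$ is the product of a factor tending uniformly to 1 and of $d_i$ factors of the form $1+\eta_iw$. Here each $w$ is a square wave of frequency at least $N_0$.

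We check that the intensities (\ref{hazard}) lie in $\Theta_\delta$ for small $\eps$. This is clear if $d_i=0$. If $d_i=1$, the wave has a primitive bounded by $\pi/N_0$. Integration by parts then shows that $\bar F_i\to1$ uniformly, so $|\theta^i/\gamma_i-1|\leq\eta_i+o(1)<\delta_i$. If $d_i\geq2$, then $\eta_i<\delta_i/(4d_i)<1/4$ and
$$\Big|\ln\frac{\theta^i}{\gamma_i}\Big|\leq d_i\ln\frac{1+\eta_i}{1-\eta_i}+o(1)\leq\frac8{15}\delta_i+o(1)<\ln(1+\delta_i).$$
Hence $\tilde f_\eps\mu/\mu(\tilde f_\eps)\in\mathcal D(\Theta_\delta)$. By Lemma \ref{lem:wave},
$$D_\eps\leq\mu(|f_\eps-\tilde f_\eps|)\leq C\sum_{(i,j)\in\mathcal P}\frac{\ln N_{ij}}{N_{ij}} .$$
Finally $\eps\ln N_{ij}\to2\kappa\eta_i\eta_j/|a_{ij}|$. Letting $\eta_i\uparrow\tilde\delta_i$, we get the bound $\underline\rho$.

\emph{Step 3: the claim.} Take a pair attaining the minimum in $\overline\rho$, labelled so that $a_{ij}>0$. Fix $\rho>\overline\rho$, and let $L=\rho/\eps$ and $J=[0,\ell]$. With $p_i(t)=\gamma_ie^{-\gamma_it}$, consider the claim
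$$\xi=\frac{K_L(\tau_i,\tau_j)}{p_i(\tau_i)p_j(\tau_j)} .$$
In this step the constants do not depend on $\ell$ unless we indicate it.

For deterministic intensities in $\Theta_\delta$, the density $F_i=d\nu_{\theta^i}/d\mu_i$ satisfies $|F_i-1|\leq\delta_i+C\ell$ on $J$. Since $K_L$ has zero integral in each variable, the price of $\xi$ is $\iint K_L(s,t)(F_i(s)-1)(F_j(t)-1)\,ds\,dt$. By (\ref{bilinear}),
\begin{equation}\label{upperV}
V_0^{\Theta_\delta}(\xi)\leq\frac{8\Cat}{\pi^2}\delta_i\delta_j+C\ell=\frac{a_{ij}\overline\rho}\pi+C\ell .
\end{equation}

The claim is known at time $\ell$, so $Q_\eps(\xi)$ may be computed from (\ref{density}) with $T$ replaced by $\ell$. Condition under $P$ on $\tau_i=s$ and $\tau_j=t$, where $s,t\in J$. If no other name defaults in $J$, this density is $e^{\eps c_{ij}+O(\eps\ell)}$ for $s<t$ and $e^{\eps c_{ji}+O(\eps\ell)}$ for $t<s$. The complementary event has probability $O(\ell)$, and on it the density is $1+O(\eps)$. So the conditional mean of the density is
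$$1+\frac\eps2(c_{ij}+c_{ji})+\frac\eps2a_{ij}\sgn(t-s)+O(\eps\ell+\eps^2),$$
uniformly in $s\neq t$. Lemma \ref{lem:kernel} now gives
\begin{equation}\label{lowerQ}
Q_\eps(\xi)\geq\frac{a_{ij}\rho}\pi-C\rho(\ell+\eps).
\end{equation}
By (\ref{upperV}) and (\ref{lowerQ}) we can fix $\ell$ and $c>0$ such that, for all small $\eps$,
\begin{equation}\label{gap}
Q_\eps(\xi)-V_0^{\Theta_\delta}(\xi)\geq c .
\end{equation}
Since $|\xi|\leq C_\ell e^L$, the claim $\frac12+\xi/(2C_\ell e^L)$ takes values in $[0,1]$. Thus $\Pi_\eps\geq c\,e^{-\rho/\eps}/(2C_\ell)$, and we let $\rho\downarrow\overline\rho$.

If all $d_i\leq1$, then $\underline\rho=\overline\rho$, and the last assertion follows from $\Pi_\eps\leq D_\eps$.
\end{proof}

\begin{remark}
When a name belongs to several non-reciprocal pairs, its band has to be shared among them. The theorem still shows that $\ln(1/\Pi_\eps)$ has order $1/\eps$, but we have not determined the constant in general.
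\end{remark}

The same exponents govern the amount of data needed to detect contagion.

\begin{corollary}
Assume $\mathcal P\neq\emptyset$. From $n_\eps$ independent copies of $\bar\tau$, we test the hypothesis that their common law is in $\mathcal D(\Theta_\delta)$ against the alternative $Q_\eps$. Let $R_\eps$ be the infimum, over all tests, of the sum of the level and the error probability under $Q_\eps$. Then $R_\eps\to1$ if $\limsup\eps\ln n_\eps<\underline\rho$, and $R_\eps\to0$ if $\liminf\eps\ln n_\eps>\overline\rho$.
\end{corollary}

\begin{proof}
Total variation is subadditive over products, so $1-n_\eps D_\eps\leq R_\eps\leq1$. This gives the first assertion. For the second, take $\overline\rho<\rho<\liminf\eps\ln n_\eps$ and the claim $\xi$ of Step 3. All the laws involved have $\mu$-density at most $C$. By Lemma \ref{lem:kernel}, the second moment of $\xi$ under each is at most $C_\ell Le^L$. Reject when the sample mean of $\xi$ exceeds $V_0^{\Theta_\delta}(\xi)+c/2$. By (\ref{gap}) and Chebyshev's inequality, both errors are $O(Le^L/n_\eps)$, which tends to zero.
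\end{proof}

\appendix
\section*{Appendix: Some basic results}
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}

For a real array $A$ indexed by $\{1,\dots,n\}^k$, put
$$|A|_*=\max\Big|\sum_{j_1,\dots,j_k}A(j_1,\dots,j_k)\,y^1_{j_1}\cdots y^k_{j_k}\Big|,$$
where the maximum is over $y^1,\dots,y^k\in[-1,1]^n$. It is attained at sign vectors.

\begin{theorem}\label{thm:LK}
There is a constant $C_k$, depending only on $k$, such that:

(i) $\sum|A(j_1,\dots,j_k)|\leq C_kn^{(k-1)/2}|A|_*$ for every $A$. Equivalently, every array with entries in $[-1,1]$ is $C_kn^{(k-1)/2}$ times a convex combination of tensor products of sign vectors.

(ii) There is an array $\sigma$ with entries $\pm1$ such that $|\sigma|_*\leq C_kn^{(k+1)/2}$.
\end{theorem}

The Bohnenblust-Hille inequality \cite{BH} states that the $\ell^{2k/(k+1)}$ norm of $A$ is at most $C_k|A|_*$. H\"older's inequality gives the first form of (i), and separation of convex sets gives the second. Part (ii) is the Kahane-Salem-Zygmund inequality (see \cite{Ka}). It follows by choosing the signs at random and applying Hoeffding's inequality to each of the $2^{kn}$ choices of sign vectors.

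The next estimate is also classical. We include a proof by the method of Davis \cite{D}. The norms refer to normalized Lebesgue measure on $[0,2\pi]$.

\begin{theorem}\label{thm:conj}
For real $u$ and $0<r<1$, let $\tilde u_r(y)=\frac1{2\pi}\int_0^{2\pi}q_r(y-s)u(s)ds$. Then
$$\|\tilde u_r\|_2\leq\|u\|_2,\qquad\|\tilde u_r\|_1\leq\frac{8\Cat}{\pi^2}\|u\|_\infty .$$
\end{theorem}

\begin{proof}
The first bound follows from Parseval's identity. For the second we may assume $\|u\|_\infty<1$. Let $\Phi$ be the analytic function in the unit disc whose real part is the Poisson integral of $u$, with $\Phi(0)$ real. It takes values in the strip $|\mathrm{Re}\,z|<1$, and $\tilde u_r(y)=\mathrm{Im}\,\Phi(re^{iy})$.

Let $X_z$ be the imaginary part of the point at which a planar Brownian motion started at $z$ leaves the strip. The function $h(z)=E|X_z|$ is harmonic, and $h(z)\geq|\mathrm{Im}\,z|$ by Jensen's inequality. The mean value property of $h\circ\Phi$ gives $\|\tilde u_r\|_1\leq h(\Phi(0))$. For real $z$ we have $E\cos(sX_z)=\cosh(sz)/\cosh s$, and so
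$$h(z)=\frac2\pi\int_0^\infty\Big(1-\frac{\cosh sz}{\cosh s}\Big)\frac{ds}{s^2}\leq h(0).$$
Finally $X_0$ has density $1/(2\cosh(\pi y/2))$, whence
$$h(0)=\int_0^\infty\frac{y\,dy}{\cosh(\pi y/2)}=2\sum_{n\geq0}(-1)^n\int_0^\infty ye^{-(2n+1)\pi y/2}dy=\frac{8\Cat}{\pi^2}.$$
The result follows by homogeneity.
\end{proof}

\end{document}
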